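# Slowest possible collapse of a deep-layered machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep-layered Boolean machine of width $k$ with uniformly random local functions forgets its input by a depth of order $2^k$. We ask whether another distribution of the local functions can do better, and prove that to leading order none can. Whatever the distribution, the machine distinguishes on average at most $(2+o(1))2^k/n$ inputs at depth $1\ll n\ll 2^k$. The uniform distribution attains this bound, constant included. At depth $2^k$ the expected number is bounded, and if the distribution is symmetric under negation, at most one bit survives much longer. The same bound can fail over larger alphabets.

---

Each layer of a deep machine can merge inputs, and no later layer can separate them again. Fink [1] solved the machine whose local functions are uniformly random, and found that its output collapses at a depth of order $2^k$. But uniform truth tables are the least designed choice. One could use thresholds, parities, sparse gates or a distribution built for the purpose, and change it from layer to layer. Can any such choice slow the collapse?

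Earlier work treats particular ensembles. Compositions of uniform random maps are described by Kingman's coalescent [2, 3]. The theory extends to maps whose values at different inputs are independent with a common distribution [4, 5], and in that class convexity shows that the uniform map has the largest expected image. A general Boolean layer is independent across its nodes but arbitrarily dependent across inputs, so that argument does not apply. For neural networks and circuits, specific gates have been analyzed at infinite width [6], Gaussian sign gates are known to decorrelate pairs of inputs [7], and information decay has been bounded when the nodes are noisy [8]. We know of no earlier sharp bound that covers every distribution of noiseless local functions.

We write true and false as $\pm1$, put $\ell=2^k$, and number the layers from the inputs. Layer $t$ consists of $k$ functions $f:\{\pm1\}^k\to\{\pm1\}$, drawn independently from a distribution $\mu_t$ and applied to the state of the previous layer. The layers are independent. The distributions $\mu_1,\mu_2,\ldots$ are fixed in advance and otherwise arbitrary. Let $M_n$ be the number of distinct states of layer $n$ as the input ranges over its $\ell$ values. Anything placed on top of this layer, trained or not, can realize at most $2^{M_n}$ global functions.

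Our main result is the following. *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for every $k$, every choice of the $\mu_t$ and every $n\ge C_\varepsilon$,*
$$
\mathbb E M_n\le(2+\varepsilon)\frac{2^k}{n}+C_\varepsilon. \tag{1}
$$
*The uniform machine has $\mathbb EM_n\sim 2^{k+1}/n$ for $1\ll n\ll 2^k$, and is therefore asymptotically optimal throughout this range.*

In particular, no distribution keeps more than a bounded expected number of states at depth $2^k$. When $f$ and $-f$ are equally likely, we also show that the chance of keeping three states decays exponentially in $n/2^k$.

Throughout, $C$ denotes an absolute constant that may change from line to line, and $z^+=\max(z,0)$.

## Uniform machine

We begin with the benchmark, which is a classical calculation. Let $w_n$ be the number of inputs that reach a given state of layer $n$, so that $\mathbb EM_n=\ell\,P(w_n>0)$. Add layers on the input side, as in [1]. Then $w_0=1$ and, given $w_n$, the count $w_{n+1}$ is binomial with parameters $\ell$ and $w_n/\ell$. For $0\le z\le1$,
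$$
\mathbb E z^{w_{n+1}}=\mathbb E\big(1-(1-z)w_n/\ell\big)^\ell\le \mathbb E\big(e^{z-1}\big)^{w_n}.
$$
Iterating from $z=0$ gives $P(w_n>0)\ge u_n$, where $u_0=1$ and $u_{n+1}=1-e^{-u_n}$. Since $u_n\to0$, we have $1/u_{n+1}-1/u_n\to1/2$. Hence $\mathbb EM_n\ge(2-o(1))\ell/n$ as $n\to\infty$, uniformly in $k$.

This corresponds to $m$ states losing about $m^2/2\ell$ of their number per layer. Two examples show how another distribution might lose less.

First, mergers can coincide. Uniformly random parities merge each pair with probability $1/\ell$, just as uniform functions do, yet with probability above $1/4$ a layer of them loses nothing.

Second, states can repel. If $f$ is uniform among the functions balanced on $m$ given states, each pair merges with probability at most $e^{-k/m}/\ell$. This is a large saving when $m\ll k$.

We show that neither effect can be exploited.

## Loss in one layer

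For a distribution of local functions, define its bias and correlation by
$$
\beta(x)=\mathbb Ef(x),\qquad K(x,y)=\mathbb Ef(x)f(y).
$$
For states $x_1,x_2,\ldots$, write $b_i=\beta(x_i)$ and $g_{ij}=K(x_i,x_j)$. The matrix $(g_{ij})$ is positive semidefinite with unit diagonal. Under $r$ independent functions, states $i$ and $j$ merge with probability $2^{-r}(1+g_{ij})^r$. We use a capped version of this rate,
$$
h_r(z)=\big(1+\min(z,0.05)\big)^r .
$$
For $r\ge100$ we have $1.05^r\ge1+r$, so Bernoulli's inequality gives
$$
h_r(z)\ge(1+rz)^+\qquad(-1\le z\le1). \tag{2}
$$

The *loss* of a map on a set is the size of the set minus the size of its image. *If $r\ge100$ independent, identically distributed functions act on $N$ distinct states, with $N^2\le1.04^r$, then*
$$
\mathbb E\,\mathrm{loss}\ \ge\ 2^{-r}\Big(\sum_{i<j}h_r(g_{ij})-1\Big)\ \ge\ 2^{-r-1}N(N-r-3). \tag{3}
$$

If some pair has $g_{ij}\ge0.1$, that pair alone merges with probability at least $2^{-r}1.1^r\ge2^{-r}N^2\,1.05^r$, which gives the first inequality. Otherwise we use the fact that the values are Boolean. One function agrees on three states with probability
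$$
\tfrac14(1+g_{12}+g_{13}+g_{23})<0.325 .
$$
The expected number of merged triples is thus at most $2^{-r}N^3\,0.65^r\le2^{-r}$. The loss is at least the number of merged pairs minus the number of merged triples, because $u-1\ge\binom u2-\binom u3$ for every integer $u\ge1$. This proves the first inequality. The second follows from (2) and $\sum_{i\ne j}g_{ij}\ge-N$.

We also need a monotonicity property. *If a random map loses on average at least a fraction $p$ of every set of $N$ states, it does so for every larger set.* To see this, choose one preimage for each point in the image of the larger set. A random $N$-subset contains on average its proportional share of these, and they stay distinct.

We can now treat large sets. *For every $\varepsilon>0$ there is a $\delta>0$ such that, for large $k$, one layer acting on $m\ge k^2$ states has*
$$
\mathbb E\,\mathrm{loss}\ge\frac{1-\varepsilon}{2\ell}\,m\min(m,\lfloor\delta\ell\rfloor). \tag{4}
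$$
We split the layer in two, an idea from the straight-line bound of Shannon, Gallager and Berlekamp [9].

By monotonicity we may assume $m\le\delta\ell$. Let $r$ be the least positive integer for which $N=m2^{r-k}$ is at least $r^2$. Then $\log_2(1/\delta)\le r\le k$, and minimality gives $N<2r^2$. Take $\delta$ small enough that $r\ge100$, $r^6\le1.04^r$ and $(r+3)/r^2\le\varepsilon$.

The first $k-r$ functions divide the states into $2^{k-r}=m/N$ groups, some possibly empty. The total loss is the sum of the losses of the other $r$ functions within these groups. By (3) and monotonicity, a group of size $u$ loses on average at least
$$
2^{-r-1}u\big(\min(u,r^3)-r-3\big)\ \ge\ 2^{-r-1}\big(2Nu-N^2-(r+3)u\big),
$$
where we used $r^3\ge2N$. Summing over the groups gives
$$
2^{-r-1}m(N-r-3)=\frac{m^2}{2\ell}\Big(1-\frac{r+3}{N}\Big),
$$
which proves (4).

## Decorrelation

For small $m$ the analogue of (4) is false, as the balanced example shows. But a distribution fixed in advance does not know where the surviving states are. We show that if it rarely merges them, it must drive their biases and correlations toward zero. From here on $k$ is large and $h=h_k$.

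Suppose a layer acts on two states with parameters $\theta=(b_1,b_2,g)$. Their images $X$ and $Y$ have independent coordinate pairs, each with law
$$
\nu_\theta(x,y)=\tfrac14(1+b_1x+b_2y+gxy),\qquad x,y=\pm1 .
$$
Write $\mathbb E_\theta$ for the corresponding expectation. In this section $\beta$ and $K$ belong to the *following* layer, so the new parameters are $\beta(X)$, $\beta(Y)$ and $K=K(X,Y)$. Put
$$
R=1+\mathbb E_\theta h(K).
$$
"Small" will mean less than a suitable absolute constant.

A low merging rate at $\theta$ constrains $K$ at nearby parameters too. *If $\theta$ and $\theta'$ are small, and $\Delta=|\theta'-\theta|$ is their Euclidean distance, then*
$$
\big(\mathbb E_{\theta'}(K^+)^8\big)^{1/8}\le0.53\,\Delta^2+CR/k. \tag{5}
$$

The proof is a change of measure, with all norms taken under $\theta'$. Let $L$ be the likelihood ratio of $\nu_{\theta'}^{\otimes k}$ to $\nu_\theta^{\otimes k}$. Set $\xi=k^{-1}\ln h(K^+)$ and $Z=h(K^+)/L$, so that
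$$
0\le k\xi\le|\ln L|+(\ln Z)^+ .
$$
We have $\mathbb E_{\theta'}Z=\mathbb E_\theta h(K^+)\le R$ and $((\ln Z)^+)^{16}\le CZ$. Since $R\ge1$, it follows that $\|(\ln Z)^+\|_{16}\le CR$.

Next, $\ln L$ is a sum of $k$ independent terms, each bounded by $C\Delta$. The mean of each is the relative entropy of $\nu_{\theta'}$ from $\nu_\theta$. As $\theta,\theta'\to0$ this is asymptotic to $2\sum(\nu_{\theta'}-\nu_\theta)^2=\Delta^2/2$. Hoeffding's inequality therefore gives
$$
\|\ln L\|_{16}\le0.505\,k\Delta^2+C\sqrt k\,\Delta\le0.51\,k\Delta^2+C.
$$
Hence $\|\xi\|_{16}\le0.51\Delta^2+CR/k$. Because $\xi\le1$, we also have $\|\xi\|_{16}^2\le\Delta^4+CR/k$. Finally, $K^+\le\xi+C\xi^2$ on both sides of the cap, so $\|K^+\|_8\le\|\xi\|_{16}+C\|\xi\|_{16}^2$. This proves (5).

We apply (5) first to the biases, keeping $\theta$ small. Let $\pi_i$ be the product law on states with coordinate mean $b_i$. Take $\theta'=(b_1,b_1,b_1^2)$, which makes $X$ and $Y$ independent with law $\pi_1$. For $u=\beta^+$, Jensen's inequality gives
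$$
\mathbb E_{\theta'}\big[K\,u(X)u(Y)\big]=\mathbb E_f\big[\pi_1(fu)^2\big]\ge\pi_1(\beta u)^2=\pi_1(u^2)^2 .
$$
Let $p=\pi_1(\beta>0)$. The integrand on the left is supported on an event of probability $p^2$, so by Hölder's inequality the left side is at most $\|K^+\|_8\,p^{3/4}\,\pi_1(u^2)$. Thus $\pi_1(u^2)\le p^{3/4}\|K^+\|_8$.

The negative part of $\beta$ obeys the same bound with $1-p$ in place of $p$. Adding the two gives $\pi_1(\beta^2)\le2^{1/4}\|K^+\|_8$. Here $\Delta^2=(b_1-b_2)^2+(b_1^2-g)^2$, and $0.53\cdot2^{1/4}<0.64$. Therefore
$$
\mathbb E_\theta\,\beta(X)^2\le0.64\,(b_1-b_2)^2+C\big(b_1^4+g^2+R/k\big). \tag{6}
$$

For the correlations, define
$$
s=|\theta|^2+R/k,\qquad v=b_1^2+b_2^2+|g|,\qquad c_{ij}=\mathbb E_f\big[\pi_i(f)\,\pi_j(f)\big].
$$
The $c_{ij}$ form a Gram matrix, and $c_{11}=\mathbb E_{\theta'}K$ for the $\theta'$ just used. So (5) and symmetry give
$$
c_{11},\ c_{22},\ |c_{12}|\le Cs. \tag{7}
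$$

Let $\sigma_i=(1-b_i^2)^{1/2}$, and let $\phi(z)$ be the mean of $K$ at the parameters $(b_1,b_2,b_1b_2+z\sigma_1\sigma_2)$. Expand $f(X)$ and $f(Y)$ in the orthonormal bases $\prod_{d\in I}(x_d-b_i)/\sigma_i$ for $\pi_1$ and $\pi_2$ [10]. Basis functions with the same index set $I$ have mean product $z^{|I|}$, and the other products have mean zero. By Parseval and Cauchy–Schwarz,
$$
\phi(z)=\sum_d\alpha_dz^d,\qquad\alpha_0=c_{12},\qquad\sum_d|\alpha_d|\le1 .
$$
The true parameters correspond to a value $z=\rho$ with $|\rho|\le Cv\le C\sqrt s$.

If $s$ is small, then (5) gives $\phi(\pm\sqrt s)\le Cs$, while the expansion gives $\phi(\pm\sqrt s)\ge c_{12}\pm\alpha_1\sqrt s-s$. With (7), this shows $|\alpha_1|\le C\sqrt s$. If $s$ is not small, the same bound follows from $|\alpha_1|\le1$. Evaluating at $\rho$, we obtain
$$
\mathbb E_\theta K\ge c_{12}-Cv\sqrt s . \tag{8}
$$
In particular $\mathbb E_\theta K\ge-Cs$. Also $\mathbb E_\theta K^+\le Cs$, by (5) with $\theta'=\theta$. Hence
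$$
\mathbb E_\theta|K|\le Cs. \tag{9}
$$

For three states these estimates close into a contraction. Let $R_{ij}$ be the value of $R$ for the pair $i,j$, and put
$$
V=\sum_i b_i^2+\kappa\sum_{i<j}|g_{ij}| .
$$
*There are absolute constants $\kappa,\eta\in(0,1)$ such that, given current states with $V\le\eta$, the next value $V'$ satisfies*
$$
\mathbb EV'\le0.98\,V+\frac Ck\sum_{i<j}R_{ij}. \tag{10}
$$

To prove this, apply (6) to each state, pairing it with the state whose bias is nearest. If the sorted biases have gaps $d_1$ and $d_2$, the three squared differences sum to
$$
d_1^2+d_2^2+\min(d_1,d_2)^2\le\tfrac12\sum_{i<j}(b_i-b_j)^2\le\tfrac32\sum_i b_i^2 .
$$
Together with (9), this gives
$$
\mathbb EV'\le(0.96+C\kappa)\sum_i b_i^2+C\kappa^{-2}V^2+\frac Ck\sum_{i<j}R_{ij}.
$$
Choosing first $\kappa$ and then $\eta$ small proves (10).

## Loss in many layers

Now follow $m\ge3$ arbitrary labeled states through a block of $k$ layers. For $0\le t<k$, let $b_i(t)$ and $g_{ij}(t)$ be the parameters with which layer $t+1$ of the block acts on them. Let $\bar h$ be the average of $\mathbb Eh(g_{ij}(t))$ over pairs and times. *If $k$ is large enough in terms of $m$ alone, then*
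$$
\bar h\ge1-Cm^{-1/4}. \tag{11}
$$
In other words, repulsion cannot be sustained.

We may assume $\bar h\le1$ and $k\ge m^2$. Write $\langle\cdot\rangle$ for the average over the machine, over distinct labels and over $0\le t\le k-2$. Since $R_{ij}(t)-1$ is the conditional mean of $h(g_{ij}(t+1))$ given the first $t$ layers, we have $\langle R_{ij}\rangle\le C$.

First we show that $V$ is usually small. By (2), $\langle g_{ij}^+\rangle\le C/k$. Since $\sum_{i\ne j}g_{ij}\ge-m$, it follows that $\langle|g_{ij}|\rangle\le C/m$. Moreover,
$$
\Big(\sum_i|b_i|\Big)^2=\Big(\mathbb E_f\sum_i\operatorname{sgn}(b_i)f(x_i)\Big)^2\le\sum_{i,j}|g_{ij}| .
$$
So $\langle b_i^2\rangle\le\langle|b_i|\rangle\le Cm^{-1/2}$, and $\langle V\rangle\le Cm^{-1/2}$.

Next we use the contraction to bring $V$ down to order $1/k$. Let $\tau=\lceil\sqrt k\rceil$. For a triple, a starting time $t\le k-2-\tau$ and $0\le d\le\tau$, set
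$$
U_d=V(t+d)\,\mathbf 1\{V(t),\ldots,V(t+d-1)\le\eta\}.
$$
Let $\bar U_d$ be its mean over the machine, the triple and $t$. By (10), $\bar U_{d+1}\le0.98\,\bar U_d+C/k$. Hence $\bar U_d\le C(0.98^d\,m^{-1/2}+1/k)$, and in particular $\bar U_\tau\le C/k$.

If $V(t+\tau)>A/k$, then either $U_d>\eta$ for some $d<\tau$, or $U_\tau>A/k$. By Markov's inequality this has averaged probability at most $C(m^{-1/2}+\tau/k+1/A)$. The first $\tau$ times, which this argument misses, form a fraction at most $C\tau/k\le Cm^{-1/2}$.

Call a pair *$A$-typical* at a given time if
$$
k\big(b_i^2+b_j^2+|g_{ij}|\big)+R_{ij}\le A .
$$
The preceding bound, together with Markov's inequality for $R_{ij}$, gives
$$
\big\langle\mathbf 1\{\text{the pair is not }A\text{-typical}\}\big\rangle\le C\big(m^{-1/2}+1/A\big). \tag{12}
$$
For $A\le\sqrt m$, a typical pair has $v,s\le A/k$ and small $\theta$, so (7) and (8) apply to it.

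At each time, let $S$ be the set of labels that belong to some $m^{1/4}$-typical pair. Let $B$ be the number of ordered pairs that are not $\sqrt m$-typical. By (12),
$$
\langle|S|\rangle\ge m\big(1-Cm^{-1/4}\big),\qquad\langle B\rangle\le Cm^{3/2}.
$$
By (7) and Cauchy–Schwarz, $k|c_{ij}|\le Cm^{1/4}$ for all $i,j\in S$. By (2) and (8), each $\sqrt m$-typical pair satisfies
$$
R_{ij}-1\ \ge\ 1+kc_{ij}-Cm^{3/4}k^{-1/2}\ \ge\ 1+kc_{ij}-Cm^{-1/4}.
$$

Because $(c_{ij})$ is a Gram matrix, $\sum_{i,j\in S}(1+kc_{ij})\ge|S|^2$. Remove from this sum the diagonal and the pairs counted by $B$. Since $R_{ij}\ge1$ for every pair, we find
$$
\sum_{i\ne j}(R_{ij}-1)\ge|S|^2-Cm^{1/4}(m+B)-Cm^{7/4}.
$$
Averaging gives $\langle R_{ij}-1\rangle\ge1-Cm^{-1/4}$. As $\bar h\ge(1-1/k)\langle R_{ij}-1\rangle$, this proves (11).

We now convert this rate into a loss. *For every $\varepsilon>0$ there is an $m_0$ such that, for large $k$, a block of $k$ layers acting on $m\ge m_0$ distinct states has*
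$$
\mathbb E\,\mathrm{loss}\ge\frac{(1-\varepsilon)k}{2\ell}\,m\min(m,k^5). \tag{13}
$$

By monotonicity we may assume $m\le k^5$. Choose $m_0$ large, apply (11) to every subset of size $m_0$, and average. This gives $\bar h\ge1-\varepsilon/2$ once $k$ is large in terms of $\varepsilon$ alone.

We may also assume that the expected loss is at most $km^2/\ell$, since otherwise (13) holds. Then the chance of any merger in the block is at most $k^{11}/\ell$. Apply the first inequality of (3) at each layer, on the event that all $m$ states are still distinct. The complementary event contributes at most $m^2\,1.05^k\,k^{11}/\ell\le1$ to $\mathbb E\sum_{i<j}h(g_{ij}(t))$. The expected loss is therefore at least
$$
\frac k\ell\Big(\binom m2\bar h-2\Big),
$$
which proves (13) for $m_0$ large.

## Universal crossover

Both (4) and (13) say that $T$ layers, acting on $m\ge m_*$ states, lose on average at least $\lambda\,m\min(m,a)$. Define
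$$
G(y)=\frac{(y^+)^2}{1+y^+/a},\qquad y_j=\mathbb EM_{jT}-m_* .
$$
The function $G$ is convex and nondecreasing, and the expected loss from any $m$ states is at least $\lambda G(m-m_*)$. By Jensen's inequality, $y_{j+1}\le y_j-\lambda G(y_j)$. While the $y_j$ are positive, this gives $\int_{y_{j+1}}^{y_j}du/G(u)\ge\lambda$. Summing, and using $y_0\le\ell$, we find that either $y_j\le0$ or
$$
\frac1{y_j}+\frac1a\ln\frac{\ell}{y_j}\ge\lambda j. \tag{14}
$$
Take $\varepsilon$ small and $k$ large in terms of $\varepsilon$. There are two ranges of depth.

For $n\le\ell/k^3$ we use (4), with $T=1$, $m_*=k^2$ and $a=\lfloor\delta\ell\rfloor$. If $y_n>0$, then $z=\ell/y_n$ satisfies $z+(2/\delta)\ln z\ge(1-\varepsilon)n/2$. For $n$ large in terms of $\varepsilon$, this forces $z\ge(1-2\varepsilon)n/2$. Since $k^2\le\ell/(kn)$,
$$
\mathbb EM_n\le\Big(\frac2{1-2\varepsilon}+\frac1k\Big)\frac\ell n .
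$$

For $n>\ell/k^3$ we use (13), with $T=k$, $m_*=m_0$, $a=k^5$ and $j=\lfloor n/k\rfloor$. If $y_j\ge1$, the logarithmic term in (14) is at most $k^{-4}\le n/(k\ell)$. Hence $1/y_j\ge(1-2\varepsilon)n/(2\ell)$. Whether or not $y_j\ge1$,
$$
\mathbb EM_n\le\frac2{1-2\varepsilon}\,\frac\ell n+m_0+1 .
$$
The finitely many remaining widths are absorbed into $C_\varepsilon$, because $M_n\le2^k$. Renaming $\varepsilon$ completes the proof of (1).

Thus $\mathbb EM_\ell\le C$ for every machine. The count need not fall to one, since the distribution $f=\pm x_1$ keeps two states forever. Under a mild symmetry, nothing more lasts. *If every $\mu_t$ gives $f$ and $-f$ the same probability, then*
$$
\mathbb E(M_n-2)^+\le C\,2^{-n/(36\ell)}\qquad(n\ge\ell). \tag{15}
$$
This includes threshold gates with symmetric continuous weights and biases.

To prove it, take a block of $T=36\ell$ layers. Let $\Pi_t$ be the partition of all $\ell$ possible states of layer $t$ according to their image at layer $T$. Let $W_t(d)$ be the expected sum, over the cells of $\Pi_t$, of the squared degree-$d$ Fourier coefficients of the cell's indicator. Then $W_t(0)$ is the probability that two independent uniform states share a cell.

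By symmetry, layer $t$ sends $x$ and $y$ to uniform states with coordinate correlation $K_t(x,y)$, independently of $\Pi_t$. So $x$ and $y$ share a cell of $\Pi_{t-1}$ with probability $\sum_dW_t(d)K_t(x,y)^d$.

Average this over independent uniform $x$ and $y$. Every entrywise power of $K_t$ is positive semidefinite, so its average is nonnegative. Every even power has average at least $1/\ell$, from the diagonal. Therefore
$$
W_{t-1}(0)\ge W_t(0)+e_t/\ell,\qquad e_t=W_t(2)+W_t(4)+\cdots .
$$
Since $0\le W_t(0)\le1$, some $t$ between $1$ and $T$ has $e_t\le1/36$.

Consider a cell of uniform measure $u$. The even part of its indicator has mean $u$ and takes the values $0$, $\frac12$ and $1$, so its variance is at least $u/2-u^2$. The expected sum of these variances is $e_t$. Every cell but the two largest has $u\le1/3$, and hence variance at least $u/6$. The expected measure outside the two largest cells is thus at most $6e_t\le1/6$.

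Each of $m$ incoming states is uniform at layer $t$ and independent of $\Pi_t$. So the expected number of survivors in excess of two is at most $m/6$, which is at most $(m-2)/2$ for $m\ge3$. Hence $\mathbb E(M_n-2)^+$ at least halves every $36\ell$ layers, which proves (15).

## Comparison with other machines

Three variants show what the bound depends on.

If the nodes of a layer may have different distributions, there need be no collapse. Node $i$ can return $\pm x_i$.

If $\mu_t$ may be chosen after inspecting the earlier layers, (4) still holds, and so does (1) for $n\le\ell/k^3$. But (1) fails at the crossover. Take $m$ even and near $\sqrt k$, and always use functions balanced on the current images of $m$ chosen inputs. All of them survive to depth $\ell$ with probability at least $1-m^2e^{-k/m}$, which tends to one.

If the nodes take values in the field $\mathbb F_q$, the constant $2$ can be beaten. Use uniformly random linear forms. A subspace of dimension $d$ contains fewer than $q^d/(q-1)$ lines, and a layer sends each to zero with probability $q^{-k}$. For odd $q$, the subspace therefore survives $n=(q-1)q^{k-d}/2$ layers with probability at least $1/2$. This gives
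$$
\mathbb EM_n\ge\frac{q-1}{4}\,\frac{q^k}{n}.
$$
With $q=11$ and $d=\lfloor k/2\rfloor$, the analogue of (1) fails. The Boolean case is protected by the identity used in (3), which expresses the agreement of three states through their pairs.

## Discussion

The depth scale found in [1] is an upper limit for every Boolean machine whose nodes within each layer are independent and identically distributed. The solvable uniform model is also the extremal one. For $1\ll n\ll2^k$, (1) implies that layer $n$ carries on average at most
$$
k+1-\log_2n+o(1)
$$
bits about the input, for any input distribution. No choice of binary activation or weight distribution within this class raises that ceiling.

One case remains open. Without symmetry under negation, we have shown that a bounded expected number of states remains at depth $2^k$, but not that this number falls to two on the same scale. It does so by expected depth $O(3^k)$, because among any three states some pair agrees at each node with probability at least $1/3$. We conjecture that (15) holds for every distribution, with different constants.

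## References

[1] T. Fink, *Exact distribution of the output of a deep-layered machine*, arXiv:2606.11965 (2026).

[2] J. F. C. Kingman, Stochastic Process. Appl. **13**, 235 (1982).

[3] A. Dalal and E. Schmutz, Electron. J. Combin. **9**, R26 (2002).

[4] I. Adler, H.-S. Ahn, R. M. Karp and S. M. Ross, Random Structures Algorithms **23**, 155 (2003).

[5] J. K. McSweeney and B. G. Pittel, Adv. Appl. Probab. **40**, 1002 (2008).

[6] A. Mozeika, B. Li and D. Saad, Phys. Rev. Lett. **125**, 168301 (2020).

[7] A. Das, S. Gollapudi, R. Kumar and R. Panigrahy, arXiv:1904.03866 (2019).

[8] C. Zhou, Q. Zhuang, M. Mattina and P. N. Whatmough, arXiv:2101.11750 (2021).

[9] C. E. Shannon, R. G. Gallager and E. R. Berlekamp, Inform. Control **10**, 65 and 522 (1967).

[10] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).
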